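# The Cost of Arbitrarily Long Messages over Finite-Dimensional Quantum Channels With a Unique Zero-Cost State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity per unit cost of a quantum channel is often infinite, and it then fails to say what a message costs. We ask for the least error with which an arbitrarily long message can be sent at a fixed expected cost $\nu$ when channel uses are free. For every finite-dimensional channel with a unique zero-cost state, we answer this for classical communication, with or without entanglement assistance and with or without feedback, and for two-way assisted generation of entanglement and secret key. Each task has an operator $T$ determined by one use of the channel. With feedback or two-way assistance, the least error converges to $\max\{0,1-\lambda\nu\}$, where $\lambda$ is the largest eigenvalue of $T$ relative to the cost observable. Without feedback, it converges to the least expectation of a tensor power of $I-T$ at cost $\nu$. The capacity per unit cost is finite exactly when $T=0$. For the same channels, both two-way capacities at small cost $\beta$ per use equal $\lambda\beta\ln(1/\beta)+O(\beta)$. We also solve the entanglement-assisted problem for the bosonic thermal, additive-noise, and amplifier channels.

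**Index Terms:** capacity per unit cost, feedback, two-way capacities, pulse-position modulation

## I. Introduction

A transmitter with a small battery and plenty of time cares about the total cost of a message and little about its duration. Verdú [1] measured the efficiency of such a transmitter by the capacity per unit cost. Ding, Pavlichin, and Wilde [2] extended this notion to quantum channels, with cost described by an observable $G\ge0$. Many of the values they computed are infinite, including the entanglement-assisted values for noisy Gaussian channels. Their remedy was to constrain the blocklength.

Here we leave time free and look more closely at the infinite case. An infinite capacity per unit cost says only that sending one of $M$ messages costs $o(\log M)$. It does not say whether the cost stays bounded, or what the bound is. So we ask: *how much does an arbitrarily long message cost?*

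For a classical channel there is an obvious scheme. Suppose some input can produce an output that the free input never produces. Then pulse-position modulation (PPM) sends any number of bits with one pulse, and fails only if that output does not occur. The quantum problem is harder for two reasons. The usefulness of a pulse depends on what the environment receives. Also, an adaptive protocol can spread weak coherent excitations over arbitrarily many uses, so that its pulses cannot be counted without disturbing it.

Nevertheless, the answer is simple. Let the channel be finite-dimensional with isometric extension $U$, and let $|0\rangle$ be the only zero-cost state. Let $P_B$ and $P_E$ project onto the supports of the receiver's and the environment's marginals of $|\Omega\rangle=U|0\rangle$. To each task we assign a projector $\Pi$ and the operator $T=U^\dagger\Pi U$:

$$
\begin{aligned}
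\text{classical:}\quad&\Pi_{\rm C}=P_B^\perp\otimes I,\\
\text{entanglement-assisted:}\quad&\Pi_{\rm EA}=I-P_B\otimes P_E^\perp-|\Omega\rangle\langle\Omega|,\\
\text{two-way private or quantum:}\quad&\Pi_2=P_B^\perp\otimes P_E .
\end{aligned}\tag{1}
$$

Say that a party notices a pulse if its system leaves the support of its zero-cost output. A pulse is useful for classical communication if the receiver notices it, and for private or quantum communication if only the receiver does. With entanglement assistance, it is useful unless only the environment notices it.

We show that, with feedback or two-way assistance, the least error at cost $\nu$ converges as $M\to\infty$ to

$$
[1-\lambda(T)\nu]_+,\qquad \lambda(T)\equiv\max_{\psi\perp|0\rangle}\frac{\langle\psi|T|\psi\rangle}{\langle\psi|G|\psi\rangle},\tag{2}
$$

where $[x]_+=\max\{x,0\}$. An arbitrarily long message therefore has the exact price $1/\lambda(T)$. For classical messages without feedback, the limit is

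$$
f_T(\nu)\equiv\inf\left\{\operatorname{tr}\!\left[\rho\,(I-T)^{\otimes k}\right]:k\ge1,\ \operatorname{tr}[G_k\rho]\le\nu\right\},\tag{3}
$$

where $\rho$ is a state of $k$ inputs and $G_k$ is their total cost. No additivity or degradability is assumed. Sections III–V prove these statements, and Section VI gives examples. Section VII shows that $\lambda(T_2)$ also determines the two-way capacities at low cost per use.

One argument gives all the converses. We delete the range of $\Pi$ and multiply the remaining costly amplitude by a complex number $z$. For small $|z|$ the channel is useless for the task, however often it is used. The three-circles theorem carries this conclusion almost to $z=1$, where the damped protocol can be compared with the real one.

*Related Work:* Polyanskiy, Poor, and Verdú [3] studied the minimum energy for $k$ bits over the classical Gaussian channel, where it grows linearly in $k$. The unbounded photon efficiency of noiseless PPM is long known [4]. With entanglement assistance, unbounded efficiency and PPM schemes are known for thermal channels [2], [5], [6], and Hayden and Wang [7] found a related effect for the Unruh channel. Our entanglement-assisted scheme generalizes Lloyd's single-photon quantum illumination [8], and the constant in Theorem 9 appears in the illumination bounds of Nair and Gu [9]. Siddhu [10] used the supports of a pure input's two outputs to certify positive quantum capacity.

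Energy-constrained two-way capacities were formalized in [11]. They were recently determined for pure loss and quantum-limited amplification [12], [13], and for multimode loss [14], where an expansion like that of Theorem 10 appears. There are new upper bounds for noisy Gaussian and amplitude-damping channels [15], [16]. For general channels, two-way capacities have been reduced to state distillation [17], [18], which leaves the distillation rates to be evaluated. These works concern rates per channel use. To our knowledge, neither the limits (2) and (3) nor the low-cost two-way coefficient has been determined for general finite-dimensional channels.

Our converse borrows several tools. The telescoping step adapts O'Donnell and Venkateswaran's proof [19] of Gao's union bound [20]. Inequality (8) is a complex form of Bonami's hypercontractive inequality [21]. Comparison with entanglement-breaking maps is used in [22], and the privacy test comes from [23], [24]. Polynomials also enter, in a different way, the recent strong converses for unassisted communication in [25].

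## II. Preliminaries

Logarithms are natural. Except in the bosonic part of Section VI, all systems are finite-dimensional. The channel is $\mathcal N(\rho)=\operatorname{tr}_E U\rho U^\dagger$, with $U:A\to B\otimes E$ an isometry.

**Throughout, the kernel of $G$ is spanned by one vector $|0\rangle$.** Its orthogonal complement $A_+$ has projector $I_+$ and basis $|1\rangle,\dots,|d\rangle$, with $d\ge1$. Let $g$ be the least nonzero eigenvalue of $G$, so that $I_+\le G/g$. Let $\sigma_B,\sigma_E$ be the marginals of $\Omega$, and $\mu$ their least nonzero eigenvalue. Write $d_B=\dim B$ and $\pi_B=I/d_B$.

The projectors (1) annihilate $\Omega$ and satisfy $\Pi_2\le\Pi_{\rm C}\le\Pi_{\rm EA}$. Each $T$ thus satisfies $0\le T\le I_+$ and $T\le\lambda(T)G$. For a unit vector $\psi\in A_+$, put $X=\mathcal N(|\psi\rangle\langle0|)$. The Schmidt decomposition of $\Omega$ gives $(I\otimes P_E)U\psi=(X\sigma_B^{-1}\otimes I)\Omega$, with the inverse taken on the support. Hence

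$$
\begin{aligned}
\langle T_2\rangle_\psi&=\operatorname{tr}[P_B^\perp X\sigma_B^{-1}X^\dagger],\\
\langle T_{\rm C}\rangle_\psi&=\operatorname{tr}[P_B^\perp\mathcal N(\psi)],\\
\langle T_{\rm EA}\rangle_\psi&=\langle T_{\rm C}\rangle_\psi+\operatorname{tr}[P_BX\sigma_B^{-1}X^\dagger].
\end{aligned}\tag{4}
$$

**Definition 1.** An $(n,M,\nu,\varepsilon)$ protocol uses the channel $n$ times, has message or target size $M$ and error at most $\varepsilon$, and satisfies $\sum_i\operatorname{tr}[G\rho_{A_i}]\le\nu$. Here $\rho_{A_i}$ is the $i$th input, averaged over the message and all measurement outcomes. Memories may have any finite size. We write $\varepsilon^*(M,\nu)$ for the infimum of the error over all protocols and all $n$.

Our schemes have the same cost for every message, so the results also hold under the per-codeword constraint of [2]. As in [2], the capacity per unit cost is the largest limiting value of $(\ln M)/\nu$ attainable with vanishing error as $\nu\to\infty$.

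**Lemma 2.** *If $I-T$ is singular, then $f_T$ vanishes at a finite cost. Otherwise,*

$$
\lim_{\nu\to\infty}-\frac1\nu\ln f_T(\nu)=\lambda\big(-\ln(I-T)\big).
$$

*For a qubit input with $G=|1\rangle\langle1|$ and $T=\tau G$, the function $f_T$ is the piecewise linear interpolation $f_\tau$ of the values $(1-\tau)^j$ at $\nu=j=0,1,2,\dots$*

*Proof.* For the first claim, use a vector in the kernel. Otherwise let $H=-\ln(I-T)$, and let $H_k$ be its sum over $k$ inputs. Jensen's inequality gives $\operatorname{tr}[\rho e^{-H_k}]\ge e^{-\lambda(H)\nu}$.

Conversely, let $\psi$ attain $\lambda(H)$. Project $\psi^{\otimes k}$ onto the spectral subspace $H_k\ge k\langle H\rangle_\psi-k^{2/3}$ and normalize. By Chebyshev's inequality this moves the vector by $o(1)$. The new vector has cost $k\langle G\rangle_\psi+o(k)$, and its expectation of $e^{-H_k}$ is at most $e^{-k\langle H\rangle_\psi+o(k)}$.

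In the qubit case, (3) minimizes $\mathbb E(1-\tau)^J$ over nonnegative integer random variables with $\mathbb EJ\le\nu$. Convexity gives the claim. ∎

### A. Damped Channels

Fix one of the projectors (1). For $z\in\mathbb C$, define

$$
U_z=|\Omega\rangle\langle0|+z(I-\Pi)UI_+,\qquad\mathcal N_z(\rho)=\operatorname{tr}_EU_z\rho U_z^\dagger .
$$

Direct calculation gives

$$
U^\dagger U_z=|0\rangle\langle0|+z(I_+-T),\qquad U_z^\dagger U_z=|0\rangle\langle0|+|z|^2(I_+-T).\tag{5}
$$

Let $\xi$ be uniform on $\{\pm1,\pm i\}^d$, and set

$$
|v_\xi\rangle=|0\rangle+\tfrac1{\sqrt2}\sum_{j=1}^d\xi_j|j\rangle,\qquad r=\frac{\mu}{6dd_B},\qquad c=\frac1{4\ln(1/r)} .
$$

One map *dominates* another if their difference is completely positive.

**Lemma 3.** *For $|z|\le r$ there are states $\sigma_\xi$ such that, with $\mathcal H(\rho)=\mathbb E_\xi\langle v_\xi|\rho|v_\xi\rangle\sigma_\xi$, the map $\mathcal N_z$ is dominated by*

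1. *$\mathcal H$, if $\Pi=\Pi_{\rm C}$;*
2. *the constant channel $\rho\mapsto\operatorname{tr}[\rho]\sigma_B$, if $\Pi=\Pi_{\rm EA}$;*
3. *the entanglement-breaking channel $\rho\mapsto\mathcal H(\rho)+\frac12\operatorname{tr}[I_+\rho]\pi_B$, if $\Pi=\Pi_2$.*

*Proof.* Put $X_j=\mathcal N_z(|j\rangle\langle0|)$. Then $\operatorname{tr}X_j=0$ and $\|X_j\|\le r$. Also $X_j=P_BX_jP_B$, because $\Omega$ lies in the range of $P_B\otimes P_E$ and $(P_B^\perp\otimes P_E)(I-\Pi)=0$. Therefore

$$
\sigma_\xi\equiv\sigma_B+\sqrt2\sum_j\big(\xi_jX_j+\bar\xi_jX_j^\dagger\big)\ \ge\ \tfrac\mu2P_B
$$

is a state. Averaging over $\xi$ gives, for $j,k\ge1$,

$$
\mathcal H(|0\rangle\langle0|)=\sigma_B,\qquad\mathcal H(|j\rangle\langle0|)=X_j,\qquad\mathcal H(|j\rangle\langle k|)=\tfrac12\delta_{jk}\sigma_B .
$$

The Choi operator of $\mathcal H-\mathcal N_z$ is thus $\frac12I_+\otimes\sigma_B-J$, where $J=\sum_{j,k\ge1}|j\rangle\langle k|\otimes\mathcal N_z(|j\rangle\langle k|)\ge0$. Its second term obeys

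$$
\|J\|\le\operatorname{tr}J\le dr^2\le\min\{\mu/2,\ 1/(2d_B)\}.
$$

In the first two cases $J$ is supported in $I_+\otimes P_B$, so $\mathcal H$ dominates $\mathcal N_z$. In the second case $U_z|j\rangle$ lies in the range of $P_B\otimes P_E^\perp$, so $X_j=0$. Then $\mathcal H(\rho)=\operatorname{tr}[(I-\frac12I_+)\rho]\sigma_B$, which the constant channel dominates.

In the third case, the added map has Choi operator $\frac12I_+\otimes\pi_B\ge J$. The sum is a measure-and-prepare map, and it preserves trace because $\mathbb E|v_\xi\rangle\langle v_\xi|=I-\frac12I_+$. ∎

Now dilate every operation of a protocol to an isometry, and let $\Psi$ be the final unit vector. Let $\widetilde\Psi(z)$ be the vector obtained by replacing each use of $U$ with $U_z$.

**Lemma 4.** *Consider an $(n,M,\nu,\varepsilon)$ protocol and a projector $\Gamma$ such that*

$$
\|\Gamma\Psi\|^2\ge1-\varepsilon,\qquad\|\Gamma\widetilde\Psi(z)\|\le M^{-1/4}\ \text{ for }|z|=r.\tag{6}
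$$

*Then the following hold for every $\delta\in(0,1]$.*

1. $1-\varepsilon\le(\lambda(T)+\delta/g)\nu+2M^{-c\delta}$.
2. *If all inputs are prepared before the channel is used, then $\varepsilon\ge f_T(\nu)-2\sqrt{\delta\nu/g}-2M^{-c\delta}$.*
3. *If $T=0$ and $\varepsilon\le\frac12$, then $\ln M\le\max\{2/c,\ 10\nu/(cg)\}$.*

*Proof.* By (5), $U_z$ is a contraction for $|z|\le1$. So $\Gamma\widetilde\Psi(z)$ is a vector-valued polynomial of norm at most one on the unit circle. Apply Hadamard's three-circles theorem to its inner product with any unit vector. At $t=e^{-\delta}$ this gives $\|\Gamma\widetilde\Psi(t)\|\le M^{-c\delta}$. Splitting $\Psi$ according to $\Gamma$ also gives, for any vector $\chi$,

$$
|\langle\Psi|\chi\rangle|\le\sqrt\varepsilon\,\|\chi\|+\|\Gamma\chi\|.\tag{7}
$$

For part 1, write $\widetilde\Psi=\widetilde\Psi(t)$ and put

$$
D=I-U^\dagger U_t=(1-t)I_++tT .
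$$

By (5), $0\le D\le I-U_t^\dagger U_t$. Let $\Psi_i$ and $\widetilde\Psi_i$ be the real and damped vectors just before the $i$th use. That use lowers their inner product by $\langle\Psi_i|D|\widetilde\Psi_i\rangle$. It lowers the squared norm of the damped vector by at least $\langle\widetilde\Psi_i|D|\widetilde\Psi_i\rangle$. All other operations preserve both quantities. Summing over $i$ and applying Cauchy–Schwarz,

$$
|1-\langle\Psi|\widetilde\Psi\rangle|\le\sqrt{x}\,\sqrt{1-\|\widetilde\Psi\|^2},\qquad x\equiv\sum_i\langle\Psi_i|D|\Psi_i\rangle\le(\lambda(T)+\delta/g)\nu .
$$

Only the cost of the real protocol enters $x$. Combining this with (7),

$$
1-M^{-c\delta}\le\sqrt\varepsilon\,\|\widetilde\Psi\|+\sqrt x\,\sqrt{1-\|\widetilde\Psi\|^2}\le\sqrt{\varepsilon+x}.
$$

Squaring proves part 1.

For part 2, let $\bar\rho$ be the average input on $A^n$. By (5),

$$
f\equiv\operatorname{tr}[\bar\rho\,(I-T)^{\otimes n}]=\langle\Psi|\widetilde\Psi(1)\rangle=\|\widetilde\Psi(1)\|^2 .
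$$

Let $N$ be the sum of $I_+$ over the $n$ inputs. Since $U_t^{\otimes n}=U_1^{\otimes n}t^N$ and $(I-t^N)^2\le\delta N$, we have $\|\widetilde\Psi(1)-\widetilde\Psi(t)\|^2\le\delta\nu/g$. Now (7) gives

$$
f\le\sqrt{\varepsilon f}+\sqrt{\delta\nu/g}+M^{-c\delta}.
$$

Use $\sqrt{\varepsilon f}\le(\varepsilon+f)/2$ and $f\ge f_T(\nu)$.

For part 3, if $\ln M\ge2/c$, take $\delta=2/(c\ln M)$ in part 1. ∎

None of these bounds involves $n$. Letting $M\to\infty$ and then $\delta\to0$ gives the converses for (2) and (3), so each task requires only a proof of (6). For achievability with feedback we use repetition.

**Lemma 5.** *Let $T\ne0$, let $\psi\in A_+$ attain $\lambda(T)$, and fix $M$. Suppose that for every $\gamma>0$ there is an attempt of cost $\langle G\rangle_\psi$ that ends in acceptance or rejection, known to both parties. Suppose it accepts a correct result with probability at least $\langle T\rangle_\psi-\gamma$, and a wrong result with probability at most $\gamma$. Then $\varepsilon^*(M,\nu)\le[1-\lambda(T)\nu]_+$.*

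*Proof.* Let $s$ be the probability of accepting a correct result, and $a\le s+\gamma$ that of accepting. Repeat until acceptance, up to a fixed maximum number of attempts, and let the sender stay idle throughout with some probability. The expected number $h$ of attempts can take any value in $[0,1/a)$. The cost is $h\langle G\rangle_\psi$ and the success probability is at least $hs$. Optimize $h$ subject to the cost constraint and let $\gamma\to0$. ∎

## III. Classical Communication

The message $m$ is uniform on $[1:M]$, and the error is the probability that the receiver's guess $\hat m$ is wrong. In the feedback setting, the receiver may apply any instrument before and between uses and send its classical outcome to the sender. No entanglement is shared initially.

**Theorem 6.** *For a finite-dimensional channel with a unique zero-cost state,*

$$
\lim_{M\to\infty}\varepsilon^*(M,\nu)=
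\begin{cases}
f_{T_{\rm C}}(\nu)&\text{without feedback},\\
[1-\lambda(T_{\rm C})\nu]_+&\text{with classical feedback}.
\end{cases}
$$

*In both settings, the capacity per unit cost is finite if and only if $T_{\rm C}=0$.*

Thus neither entangled codewords nor classical feedback can give an infinite capacity per unit cost when all outputs are supported within the support of $\sigma_B$.

*Proof.* We first show that every state $\rho$ satisfies

$$
\mathbb E_\xi\langle v_\xi|\rho|v_\xi\rangle^2\le1.\tag{8}
$$

By convexity we may take $\rho$ pure, with amplitudes $\psi_j$. Put $a=|\psi_0|^2$, $b=1-a$, and $S=\sum_{j\ge1}\bar\xi_j\psi_j$. The odd moments of $S$ vanish, $\mathbb ES^2=0$, $\mathbb E|S|^2=b$, and $\mathbb E|S|^4\le2b^2$. Hence

$$
\mathbb E|\psi_0+S/\sqrt2|^4\le a^2+2ab+\tfrac12b^2\le1 .
$$

Let $\Gamma$ project onto the event $\hat m=m$. Then $\|\Gamma\widetilde\Psi(z)\|^2$ is the weight of this event when $\mathcal N_z$ replaces $\mathcal N$. By Lemma 3, the weight can only increase if we use $\mathcal H$ instead.

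Consider the reference experiment in which the receiver gets $\sigma_{\xi^{(i)}}$ at use $i$, with $\xi^{(i)}$ uniform and independent of $m$ and of the past. There $\hat m=m$ has probability $1/M$.

In the protocol using $\mathcal H$, fix the message, the earlier values of $\xi$, and the earlier feedback. The two memories are then in a product state, and the next input has a normalized conditional state $\rho_i$. So the weight of a complete history is its reference probability times

$$
W=\prod_i\langle v_{\xi^{(i)}}|\rho_i|v_{\xi^{(i)}}\rangle .
$$

Iterated conditioning and (8) give $\mathbb EW^2\le1$ in the reference experiment. By Cauchy–Schwarz, $\mathbb E[W\mathbf 1_{\hat m=m}]\le M^{-1/2}$. This proves (6).

Lemma 4 gives both converses, and finiteness when $T_{\rm C}=0$. The scheme below attains the two limits for every $M$. If $T_{\rm C}\ne0$, they tend to zero as $\nu\to\infty$, so the capacity per unit cost is infinite. ∎

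### A. Pulse-Position-Modulation Scheme for Classical Communication

*Encoding:* Take $k$ and $\rho$ feasible in (3), and use $M$ blocks of length $k$. Send $\rho$ in block $m$ and $|0\rangle$ everywhere else.

*Decoding:* Measure $\{P_B,P_B^\perp\}$ on every output, and call the second outcome a click. Declare the first block that contains a click.

*Error Analysis:* No other block can click, and block $m$ fails to click with probability $\operatorname{tr}[\rho(I-T_{\rm C})^{\otimes k}]$. With feedback, take $k=1$ and $\rho=\psi$, accept if there is a click, and apply Lemma 5.

## IV. Entanglement-Assisted Communication

The parties may now share any entangled state that is independent of the message.

**Theorem 7.** *For a finite-dimensional channel with a unique zero-cost state, and with entanglement assistance,*

$$
\lim_{M\to\infty}\varepsilon^*(M,\nu)=
\begin{cases}
f_{T_{\rm EA}}(\nu)&\text{without feedback},\\
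[1-\lambda(T_{\rm EA})\nu]_+&\text{with free classical or quantum feedback}.
\end{cases}
$$

*In each setting, the capacity per unit cost is finite if and only if $T_{\rm EA}=0$.*

By (4), any surviving coherence between $|0\rangle$ and a costly state makes $T_{\rm EA}$ nonzero, however noisy the channel is.

*Proof.* Let $\Gamma$ project onto $\hat m=m$. For $|z|=r$, Lemma 3 dominates $\mathcal N_z$ by a constant channel. Over that channel the receiver's state is independent of $m$, even with quantum feedback. So $\|\Gamma\widetilde\Psi(z)\|^2\le1/M$, and Lemma 4 applies. The scheme below proves achievability, and the finiteness criterion follows as in Theorem 6. ∎

### A. Pulse-Position-Modulation Scheme for Entanglement-Assisted Communication

We build a detector for one input register from $L$ channel uses, which we call slots. It will replace the measurement $\{P_B,P_B^\perp\}$ in Section III-A.

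*Encoding:* The parties share a maximally entangled state on $R'R$ of rank $L$. The sender applies the isometry

$$
|x\rangle_{R'}|0\rangle_A\mapsto|0\rangle^{\otimes L}|x\rangle_C,\qquad|x\rangle_{R'}|j\rangle_A\mapsto|j\text{ in slot }x\rangle|0\rangle_C\quad(j\ge1).
$$

Here $x\in[1:L]$, unmarked slots contain $|0\rangle$, and the sender keeps $C$. This isometry preserves the cost. An input $\psi\in A_+$ yields $|0\rangle_C\otimes\mathcal S(U\psi)$, where $\mathcal S$ is the isometry

$$
\mathcal S(\zeta)=L^{-1/2}\sum_x|x\rangle_R\otimes|\zeta\text{ in slot }x,\ \Omega\text{ elsewhere}\rangle .
$$

*Decoding:* Choose an orthonormal basis $\{e_a\}$ of $(P_B\otimes P_E)U(A_+)$. By the Schmidt decomposition, $e_a=(Y_a\otimes I)\Omega$ with $Y_a=P_BY_aP_B$. Writing $Y^{(x)}$ for $Y$ acting in slot $x$, define

$$
V_a=L^{-1/2}\sum_x|x\rangle_R\otimes Y_a^{(x)}P_B^{\otimes L},\qquad W=\sum_aV_aV_a^\dagger .
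$$

The operator $W$ acts on $RB^L$ and commutes with $P_B^{\otimes L}$. The receiver's no-click projector is $\Lambda=\{W<\frac12\}P_B^{\otimes L}$, where braces denote a spectral projector.

*Error Analysis:* On input $|0\rangle$ the receiver holds $(I_R/L)\otimes\sigma_B^{\otimes L}$. By Markov's inequality, the click probability is at most

$$
\frac2L\sum_a\operatorname{tr}[\sigma_BY_aY_a^\dagger]=O(1/L).
$$

For costly inputs, note that $\mathcal S(e_b)=V_b\Omega^{\otimes L}$ and $\|V_a\|\le\|Y_a\|$. The vectors $((Y_a^\dagger Y_b)^{(x)}-\delta_{ab})\Omega^{\otimes L}$ are orthogonal for different $x$, so

$$
V_a^\dagger V_b\,\Omega^{\otimes L}=\delta_{ab}\,\Omega^{\otimes L}+O(L^{-1/2}).
$$

It follows that $\|\Lambda\mathcal S(e_b)\|\le2\|(W-I)\mathcal S(e_b)\|=O(L^{-1/2})$.

Split $U\psi$ along $P_B\otimes P_E$, $P_B^\perp\otimes I$, and $P_B\otimes P_E^\perp$. The first part was just estimated, and $\Lambda\mathcal S$ annihilates the second. Uniformly over unit vectors $\psi\in A_+$,

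$$
\|\Lambda\mathcal S(U\psi)\|\le\|(P_B\otimes P_E^\perp)U\psi\|+O(L^{-1/2})=\langle I-T_{\rm EA}\rangle_\psi^{1/2}+O(L^{-1/2}).
$$

Let $F_L$ be the no-click effect induced on $A$. The register $C$ makes it block diagonal with respect to $|0\rangle$ and $A_+$. Hence

$$
0\le F_L\le I-T_{\rm EA}+O(L^{-1/2})I .
$$

Now run the scheme of Section III-A with an independent detector for each of its $Mk$ inputs. The error is at most $\operatorname{tr}[\rho F_L^{\otimes k}]+O(Mk/L)$. Letting $L\to\infty$ gives $\varepsilon^*(M,\nu)\le f_{T_{\rm EA}}(\nu)$. With $k=1$, the same estimates meet the hypotheses of Lemma 5 using only classical feedback.

## V. Two-Way Assisted Private and Quantum Communication

The parties start in a product state and may use local operations and public classical communication (LOCC) at any time. For entanglement generation, the error is $1-\langle\Phi_M|\omega|\Phi_M\rangle$, where $\omega$ is the output and $\Phi_M$ is maximally entangled of rank $M$. Teleportation converts this output into quantum communication.

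For key agreement, the eavesdropper holds $E^n$ and the public transcript. The error is one minus the largest squared fidelity with a state in which the two keys are equal, uniform on $[1:M]$, and independent of her.

**Theorem 8.** *For a finite-dimensional channel with a unique zero-cost state, both tasks satisfy*

$$
\lim_{M\to\infty}\varepsilon^*(M,\nu)=[1-\lambda(T_2)\nu]_+ .
$$

*The two-way quantum and private capacities per unit cost are finite if and only if $T_2=0$. Equivalently, they are finite if and only if $P_B^\perp\mathcal N(|\psi\rangle\langle0|)=0$ for every $\psi\in A_+$.*

*Proof.* Measuring an approximate copy of $\Phi_M$ gives a key with no larger error. So it suffices to prove the converse for key agreement and achievability for entanglement generation.

Dilate a key protocol, keeping the discarded local systems in $S=S_AS_B$ and copying public messages to the eavesdropper. On the two laboratories this is still an LOCC protocol. Enlarge $S$ if necessary. By Uhlmann's theorem, $\Psi$ has squared overlap at least $1-\varepsilon$ with a vector

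$$
M^{-1/2}\sum_k|kk\rangle\otimes W_k|\chi\rangle,
$$

where $\chi$ is a state of $S$ and the eavesdropper, and each $W_k$ is unitary on $S$. This vector is fixed by the projector

$$
\Gamma=\frac1M\sum_{k,l}|kk\rangle\langle ll|\otimes W_kW_l^\dagger,
$$

so $\|\Gamma\Psi\|^2\ge1-\varepsilon$. For unit vectors $a=\sum_k|k\rangle a_k$ and $b=\sum_k|k\rangle b_k$ in the two laboratories,

$$
\|\Gamma(a\otimes b)\|=M^{-1/2}\Big\|\sum_kW_k^\dagger(a_k\otimes b_k)\Big\|\le M^{-1/2}.
$$

Thus separable states pass $\Gamma$ with probability at most $1/M$. An LOCC protocol over an entanglement-breaking channel produces a separable state, so Lemma 3 gives $\|\Gamma\widetilde\Psi(z)\|^2\le1/M$ for $|z|=r$. Lemma 4 applies. The scheme below completes the proof, and (4) gives the second form of the criterion. ∎

### A. Pulse-Position-Modulation Scheme for Quantum Communication

We use the coherent PPM encoding of [2], and add a test that rejects pulses noticed by the environment. Let $\psi$ attain $\lambda(T_2)>0$, and write

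$$
\zeta_q=(P_B^\perp\otimes P_E)U\psi,\qquad\zeta_c=(P_B^\perp\otimes P_E^\perp)U\psi .
$$

Put $p=\|\zeta_q\|^2=\langle T_2\rangle_\psi$ and $p'=\|\zeta_c\|^2$. The state $\rho_q=\operatorname{tr}_B|\zeta_q\rangle\langle\zeta_q|/p$ satisfies $\rho_q\le P_E\le\sigma_E/\mu$.

*Encoding:* Index $n=MKL$ slots by $y\in[1:MK]$ and $l\in[1:L]$. At cost $\langle G\rangle_\psi$, the sender prepares

$$
n^{-1/2}\sum_{y,l}|y\rangle_R\,|\psi\text{ in slot }(y,l)\rangle
$$

and keeps $R=R_MR_K$.

*Decoding:* The receiver measures $\{P_B^{\otimes n},I-P_B^{\otimes n}\}$ and rejects on the first outcome. The remaining vector is $\Theta_q+\Theta_c$, where the marked slot holds $\zeta_q$ or $\zeta_c$, respectively, and the other slots hold $\Omega$. The projector $P_E^{\otimes n}$ distinguishes these two vectors. Their contributions to the state of $RB^n$ therefore add incoherently.

In $\Theta_q$, different marked slots give the receiver orthogonal supports. The normalized marginal on $RE^n$ is thus $\frac1{MK}\sum_y|y\rangle\langle y|\otimes\omega_y$. Here $\omega_y$ has $\rho_q$ in slot $(y,l)$ for a uniformly random $l$, and $\sigma_E$ elsewhere. Since $\rho_q\le\sigma_E/\mu$, the convex-split lemma [26] gives

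$$
D(\omega_y\|\sigma_E^{\otimes n})\le\ln\!\Big(1+\frac1{\mu L}\Big).
$$

By Pinsker's inequality and Uhlmann's theorem, the receiver has an isometry that extracts $\Phi_M\otimes\Phi_K$ from $\Theta_q/\sqrt p$ with fidelity tending to one as $L\to\infty$. He applies it. The sender then measures $R_K$ in the Fourier basis, and the receiver measures his $K$-dimensional register in the complex conjugate basis. They accept if the outcomes agree.

*Error Analysis:* As $L\to\infty$, the branch $\Theta_q$ contributes probability $p-o(1)$ of accepting with output $\Phi_M$, and $o(1)$ of accepting with an orthogonal output. In $\Theta_c$, the environment distinguishes the marked slots, so the state of $RB^n$ is block diagonal in $y$. The sender's Fourier outcome is then uniform and independent of the receiver's outcome. This branch is accepted with probability at most $1/K$. Take $K$ large, then $L$ large, and apply Lemma 5.

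## VI. Qubit Channels and Quantum Gaussian Channels

For a qubit with $G=|1\rangle\langle1|$, each $T$ is $\tau G$ for a number $\tau$ given by (4). The limiting error is $[1-\tau\nu]_+$ in the adaptive settings and $f_\tau(\nu)$ in the others.

| Channel | $\tau_2$ | $\tau_{\rm C}$ | $\tau_{\rm EA}$ |
|---|---|---|---|
| Amplitude damping, transmissivity $\eta$ | $\eta$ | $\eta$ | $\eta$ |
| Dephasing, coherences multiplied by $s\in[0,1]$ | $s^2$ | $1$ | $1$ |
| Depolarizing, $\rho\mapsto(1-q)\rho+qI/2$, $0<q\le1$ | $0$ | $0$ | $2(1-q)^2/(2-q)$ |

Now let $G=\hat n$ be the photon number. Consider a single-mode thermal, additive-noise, or amplifier channel with intensity gain $\kappa>0$, whose output on vacuum has mean photon number $v$. It equals a pure-loss channel of transmissivity

$$
\tau=\frac\kappa{1+v}
$$

followed by a quantum-limited amplifier of gain $1+v$ [27].

**Theorem 9.** *For these channels, with entanglement assistance, $\lim_{M\to\infty}\varepsilon^*(M,\nu)$ equals $f_\tau(\nu)$ without feedback and $[1-\tau\nu]_+$ with free classical or quantum feedback.*

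*Proof.* The receiver could apply the amplifier himself, so it suffices to prove the converse for pure loss. There $T_{\rm EA}=I-(1-\tau)^{\hat n}\le\tau\hat n$, and

$$
\mathcal N_1(\rho)=\operatorname{tr}[(1-\tau)^{\hat n}\rho]\,|0\rangle\langle0| .
$$

A constant channel already dominates this map, so $\|\Gamma\widetilde\Psi(1)\|\le M^{-1/2}$ without interpolation. The remaining steps of Lemma 4 apply with $t=1$ in any dimension. They give $1-\varepsilon\le\tau\nu+2M^{-1/2}$. Without feedback they give $\varepsilon\ge\mathbb E(1-\tau)^J-2M^{-1/2}$, where $J$ is the total input photon number, and $\mathbb E(1-\tau)^J\ge f_\tau(\nu)$.

For achievability, restrict the input to the span of $|0\rangle$ and $|1\rangle$. The projector $P_E$ is the vacuum projector on the loss environment, tensored with the identity on the amplifier environment if $v>0$. Hence $\langle1|T_{\rm EA}|1\rangle=\tau$. In Section IV-A, the basis $\{e_a\}$ has at most one element. Truncating in the Schmidt bases of $\Omega$ approximates it arbitrarily well by a unit vector $(Y\otimes I)\Omega$ with $Y$ of finite rank. Using this $Y$ adds only the approximation error to the no-click amplitude. ∎

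For the thermal channel plotted in [2], with $\eta=0.7$ and $n_{\rm th}=10$, we have $\tau=7/40$. With entanglement and feedback, an expected $40/7\approx5.7$ photons suffice for messages of every length with arbitrarily small error, and no smaller budget does.

## VII. Two-Way Capacities Under a Blocklength Constraint

Our schemes use very many slots. Following [2], we now allow only $1/\beta$ channel uses per unit cost. Let $Q_2(\beta)$ and $P_2(\beta)$ be the suprema of $\liminf(\ln M)/n$ over sequences of $(n,M,n\beta,\varepsilon_n)$ protocols with $\varepsilon_n\to0$, for entanglement and key respectively.

**Theorem 10.** *For a finite-dimensional channel with a unique zero-cost state, both $Q_2(\beta)$ and $P_2(\beta)$ equal*

$$
\lambda(T_2)\,\beta\ln(1/\beta)+O(\beta)\qquad(\beta\to0).
$$

*Proof.* Write $\Pi=\Pi_2$ and $\lambda=\lambda(T_2)$, and take $\beta\le1$. Since $Q_2\le P_2$, we bound $Q_2$ from below and $P_2$ from above.

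For achievability assume $\lambda>0$, and keep the notation of Section V-A. Let $L=\lceil\langle G\rangle_\psi/\beta\rceil$. The sender repeatedly transmits the slots of $L^{-1/2}\sum_y|y\rangle_R|\psi\text{ in slot }y\rangle$. The receiver keeps the blocks that fall outside $P_B^{\otimes L}$, which happens with probability $p+p'$.

In a kept block his states for different $y$ are orthogonal. The coherent information is therefore $\ln L-\chi_E$, where $\chi_E$ is the Holevo information of the environment about $y$. Pinching the environment by $P_E^{\otimes L}$ lowers $\chi_E$ by at most $\ln2$. The two resulting branches have weights proportional to $p$ and $p'$, independently of $y$. Their Holevo informations are at most $D(\rho_q\|\sigma_E)\le\ln(1/\mu)$ and $\ln L$, respectively. The coherent information is an achievable distillation rate [28], so

$$
Q_2(\beta)\ge\frac{p\ln L-\ln(2/\mu)}L=\lambda\beta\ln(1/\beta)-O(\beta).
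$$

For the converse, we damp the range of $\Pi$ instead of deleting it. Put

$$
a=\ln(1/r),\qquad b=a+\tfrac12\ln(1/\beta),\qquad\Delta=a(I-\Pi-|\Omega\rangle\langle\Omega|)+b\,\Pi .
$$

Let $\widehat\Psi(w)$ be the final vector when $e^{-w\Delta}U$ replaces $U$. It is analytic in $w$, with norm at most one for $\operatorname{Re}w\ge0$.

For $\operatorname{Re}w=1$, repeat the construction in Lemma 3. We still have $\operatorname{tr}J\le dr^2$. The only change is that $X_j$ acquires a term of the form $P_B^\perp(\cdot)P_B$, of norm at most $r\sqrt\beta$. So $\sigma_\xi$ acquires a term $Z+Z^\dagger$ with $Z=P_B^\perp ZP_B$ and $\|Z\|\le dr\sqrt{2\beta}$. Since

$$
Z+Z^\dagger\ge-\tfrac\mu2P_B-\tfrac2\mu\|Z\|^2P_B^\perp\ge-\tfrac\mu2P_B-\beta\pi_B,
$$

the operator $\sigma_\xi+\beta\pi_B$ is positive semidefinite. Using it in place of $\sigma_\xi$ gives a dominating entanglement-breaking map that multiplies traces by at most $1+\beta$. The privacy test of Theorem 8 thus obeys $\|\Gamma\widehat\Psi(w)\|^2\le e^{n\beta}/M$. By the three-lines theorem,

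$$
\|\Gamma\widehat\Psi(\theta)\|\le e^{-\theta(\ln M-n\beta)/2}\qquad(0\le\theta\le1).\tag{9}
$$

Next, repeat the telescoping in Lemma 4 with $D=U^\dagger(I-e^{-\theta\Delta})U$. Let $\ell=\lambda\ln(1/\beta)+2a/g$. Then

$$
D\le\theta\,U^\dagger\Delta U\le\tfrac12\theta\ell\,G,\qquad I-U^\dagger e^{-2\theta\Delta}U\ge(1+e^{-\theta b})D .
$$

Put $y=1-\operatorname{Re}\langle\Psi|\widehat\Psi(\theta)\rangle$, so that $1-\|\widehat\Psi(\theta)\|^2\le2y$. Cauchy–Schwarz gives

$$
y^2\le\tfrac12\theta\ell n\beta\cdot\frac{2y}{1+e^{-\theta b}},
$$

and hence $y\le\frac12e^{\theta b}\theta\ell n\beta$. Together with (7) and (9), this yields

$$
1-\tfrac12e^{\theta b}\theta\ell n\beta\le\sqrt\varepsilon+e^{-\theta(\ln M-n\beta)/2}.
$$

Fix $s>0$, take $\theta=s/n$, and let $n\to\infty$ along protocols of rate at least $R$ with vanishing error. We obtain $1-s\ell\beta/2\le e^{-s(R-\beta)/2}$. Letting $s\to0$ gives $R\le(\ell+1)\beta$, as required. ∎

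## VIII. Discussion

For the channels and tasks considered here, the cost of reliably sending $\ln M$ nats either stays bounded or grows at least in proportion to $\ln M$. One operator decides which case holds, and in the bounded case it determines the whole limiting trade-off between cost and error. In the two-way setting, the price of an arbitrarily long message is the reciprocal of the coefficient of $\ln(1/\beta)$ in the blocklength-constrained capacity per unit cost.

Three questions remain open. First, we have not treated private or quantum communication without classical assistance, where failed pulses cannot be discarded. Second, we assumed a unique zero-cost state. A larger free subspace can support communication by itself or be used to confuse the eavesdropper, and our converse does not cover it. Third, when $T=0$ we show that the capacity per unit cost is finite, but we do not determine its value.
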